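\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}

\title{\bf Online Learning with Adversaries:\\ How the Adversarial Share Sets the Convergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Reiffers-Masson, and Thoppe proved that their sign-based asynchronous algorithm learns the mean of a random vector whenever the adversarial clients hold at most a share $\rho<1/2$ of the observation matrix's $\ell_1$ weight in every direction. We determine how far this guarantee can be made quantitative, uniformly over such matrices. With polylogarithmically many clients and stepsizes whose squares have a bounded sum, the best worst-case $\ell_1$ error of the $n$-th iterate is $n^{-(1/2-\rho)}$, up to logarithmic factors. The averaged iterate attains $n^{-1/2}$, so the adversaries' share is subtracted from the exponent. The lower bound holds even for noiseless samples. We also answer a question left open in that work: the $\ell_1$ objective is not a Lyapunov function for the limiting dynamics, and its worst-case growth factor in dimension $d$ is $e^{\Theta(d)}$. The proofs use (a) a multiscale attack built from a Toeplitz Gram matrix, and (b) a Lyapunov function that interpolates between the objective and the Euclidean distance.
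\end{abstract}

\section{Introduction}

In fully asynchronous federated learning, the server updates its estimate after every message. It therefore cannot compare a message with others before acting on it, which makes adversarial clients hard to handle. For mean estimation, Ganesh, Reiffers-Masson, and Thoppe \cite{GRT} overcome this with a tall observation matrix $A\in\bR^{p\times d}$. Client $i$ samples $a_i^TX$, and the server takes signed steps along the rows $a_i$. Without adversaries, this is asymptotically a stochastic subgradient method for
\begin{equation}\label{e:f}
f(x)=\tfrac1p\|A(x-\mu)\|_1,\qquad \mu=\bE[X].
\end{equation}
They prove that $x_n\to\mu$ almost surely under the condition that Fawzi, Tabuada, and Diggavi \cite{FTD} need against a one-time attack. As far as the limit is concerned, then, an adversary gains nothing by attacking repeatedly. We show that it gains a polynomial factor at finite times, and we find the exponent.

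Three lines of earlier work are closest to ours. (i) Roy et al.\ \cite{Roy} prove an $O(n^{-1/2})$ bound on $f$ for \emph{tail averages} of the iterates. There, the adversaries affect only the constant. The method has also been extended to directional-derivative feedback \cite{Paul}. (ii) Without adversaries, the last iterate of the subgradient method with standard stepsizes loses at most a logarithm against the average \cite{SZ,Harvey}, and horizon-dependent stepsizes remove this loss \cite{Jain,ZG}. Sharp anytime and fixed-dimension results appear in \cite{KS,Beretta}. (iii) G\"osgens and Van Parys \cite{GVP} study subgradients with additive adversarial errors under a total budget. Our adversary has no such budget, but its influence in each direction is bounded relative to that of the honest clients. We know of no earlier polynomial separation between the last and the averaged iterate in this model.

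Our starting point is a remark in \cite{GRT}. The authors could not establish that $f$ is a Lyapunov function for their limiting Differential Inclusion (DI), and used $\|x-\mu\|^2$ instead. We show that the obstacle is real. While the Euclidean error shrinks, the adversaries can move part of it into directions in which $f$ is steeper, and they can repeat this over many scales.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Lower bound}: For every nonincreasing stepsize sequence and every horizon $n$, we construct a matrix and an attack that make $f(x_n)$ large. When the squared stepsizes have a bounded sum, as in \cite{GRT}, the error is at least $n^{-(1/2-\rho)}$ up to logarithms. The same attack amplifies a bounded bias in the honest samples by an arbitrarily large factor.

\item \textbf{Sharpness}: We prove a matching upper bound. For the DI, we identify the largest possible growth of $f$, both in a dimension-free form and as a function of $d$.

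\item \textbf{Analysis}: The proof has two main ingredients.
\begin{enumerate}
\item \textit{Multiscale Attack}: As in \cite{Harvey,ZG}, our hard trajectory keeps entering new directions. Unlike there, we cannot choose the subgradients, since most of them come from randomly sampled honest clients. We design a path that the DI can follow, and then a feedback rule that keeps the random iterates near it.
\item \textit{Lyapunov Function}: We use a Moreau envelope of $f$ whose parameter is the remaining time. Moreau envelopes serve as Lyapunov functions in \cite{DD}, and moving comparison points appear in \cite{SZ,ZG}. A similar compounding of relative errors occurs in upper bounds for smooth stochastic gradient descent \cite{Attia}.
\end{enumerate}
\end{enumerate}

\section{Setup, Algorithm, and Main Result}

We first recall the model and the algorithm of \cite{GRT}, and then state our result. Throughout, $\|\cdot\|$ is the Euclidean norm, $\rho\in(0,1/2)$ is fixed, and $\theta:=\rho/(1-\rho)\in(0,1)$. The letter $C$ denotes positive constants that depend only on $\rho$.

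\medskip\noindent\textbf{Setup}: There are $p$ clients, of which an unknown set $M$ with $|M|\le m$ is adversarial. At step $l\ge0$, the server queries a client $i_{l+1}$, chosen uniformly and independently of the past. It receives a number $Y_{l+1}(i_{l+1})$. An honest client $i$ sends a fresh sample of $a_i^TX$. An adversarial client sends any value, which may depend on the history and on private randomness.

\medskip\noindent\textbf{Algorithm}: With $i=i_{l+1}$ and $\sign(0)=0$, the server sets
\begin{equation}\label{e:alg}
\begin{aligned}
x_{l+1}&=x_l+\alpha_l\,a_i\sign\big(y_l(i)-a_i^Tx_l\big),\\
y_{l+1}(i)&=y_l(i)+\beta_l\big(Y_{l+1}(i)-y_l(i)\big),
\end{aligned}
\end{equation}
and leaves the other entries of $y_l$ unchanged. The limiting DI is
\begin{equation}\label{e:DI}
\dot x\in\Big\{-\frac1p\sum_{i=1}^p s_ia_i:\ s\in[-1,1]^p,\ \ s_i\,a_i^T(x-\mu)=|a_i^T(x-\mu)|\ \text{ for } i\in M^c\Big\}.
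\end{equation}

\noindent\textbf{Assumptions}:
\begin{enumerate}
\item \textbf{Observation matrix}: $A$ is tall, has full column rank, has rows with $\|a_i\|\le1$, and satisfies
\begin{equation}\label{e:share}
\sum_{i\in K}|a_i^Tx|\le\rho\,\|Ax\|_1\qquad\text{for all } x\in\bR^d \text{ and } |K|\le m.
\end{equation}
By compactness, the robustness condition of \cite{GRT,FTD} is equivalent to full column rank together with \eqref{e:share} for some $\rho<1/2$.

\item \textbf{Stepsizes}: $(\alpha_l)$ is deterministic, positive, and nonincreasing, and $\beta_l\in(0,1]$. For a horizon $n$, we write
\[
T=\sum_{l<n}\alpha_l,\qquad S=\sum_{l<n}\alpha_l^2 .
\]
\end{enumerate}

An \emph{instance} consists of $d,p,m$, such a matrix $A$, the set $M$, the law of $X$, the initial values, and the adversaries' strategy. It is \emph{noiseless} if $X\equiv\mu$ and $y_0=A\mu$. In that case, $y_l(i)=a_i^T\mu$ for all $l$ and all honest $i$.

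\medskip\noindent\textbf{Goal}: Find the worst-case size of $f(x(t))$ and $f(x_n)$ over all instances.

\medskip
To state the answer, define for $\tau>0$
\[
V(\tau,x)=\min_{z\in\bR^d}\Big\{2(1-\rho)f(z)+\frac{\|x-z\|^2}{2\tau}\Big\},
\qquad W(x)=\sup_{\tau>0}\tau^\theta V(\tau,x).
\]

\begin{theorem}\label{t:main}
The DI \eqref{e:DI} and the algorithm \eqref{e:alg} have the following properties.
\begin{enumerate}
\item\label{s:lyap} Along every solution of \eqref{e:DI}, $W$ is nonincreasing and
\begin{equation}\label{e:holder}
f(x(t))\le4\,f(x(0))^{1-2\rho}\,\|x(0)-\mu\|^{2\rho}.
\end{equation}
If $2\rho$ is replaced in both exponents by a smaller number, then \eqref{e:holder} fails on some instance, whatever constant replaces $4$.

\item\label{s:dim} Every solution of \eqref{e:DI} satisfies $f(x(t))\le\big(\frac5{1-2\rho}\big)^{2d}f(x(0))$. For each $d\ge C$, some instance has a solution with $f(x(t))\ge e^{d/C}f(x(0))>0$ at some time $t$.

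\item\label{s:up} Let $(\bar e_l)$ be nonincreasing with $\bar e_l\ge\frac1p\sum_{i\in M^c}\bE|y_l(i)-a_i^T\mu|$. If $U\ge\|x_0-\mu\|^2+S+\sum_{l<n}\alpha_l\bar e_l$, then
\[
\bE f(x_n)\le C\,\frac{U^{1-\rho}}{T^{1-2\rho}}.
\]

\item\label{s:low} Fix $n$ and the stepsizes. Let $U\ge S$ be such that $N:=T^2/U\ge C$. Then there is a noiseless instance with
\[
d\le(\ln N)^3,\qquad p\le(\ln N)^8,\qquad\|x_0-\mu\|^2\le U,\qquad\|A(x_0-\mu)\|_\infty\le U/T,
\]
on which, with probability at least $1/2$,
\[
f(x_n)\ge\frac1{(\ln N)^C}\,\frac{U^{1-\rho}}{T^{1-2\rho}}.
\]
\end{enumerate}
\end{theorem}

Statements~\ref{s:up} and \ref{s:low} match up to logarithms for each stepsize sequence. For comparison, under the hypothesis of Statement~\ref{s:up}, the average $\bar x_n=\frac1T\sum_{l<n}\alpha_lx_l$ satisfies
\begin{equation}\label{e:avg}
\bE f(\bar x_n)\le\frac{2U}{(1-2\rho)T}.
\end{equation}
This is essentially the bound of \cite{Roy}, and we recall its short proof below. The last iterate is thus worse by the factor $N^\rho$. For the stepsizes $\alpha_l=(l+1)^{-a}$, $a\in(2/3,1)$, suggested in \cite{GRT}, the worst-case exponent on noiseless instances is $(1-a)(1-2\rho)$, against $1-a$ for the average.

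We next record what this means for the best choice of stepsizes, and for the perturbed samples discussed at the end of \cite{GRT}.

\begin{corollary}\label{c:main}
Let $n\ge3$.
\begin{enumerate}
\item For any stepsizes, there is a noiseless instance with $\|x_0-\mu\|\le1$ and $p\le(\ln n)^C$ on which
\[
\bE f(x_n)\ge\frac{n^{-(1/2-\rho)}}{\sqrt{1+S}\,(\ln n)^C}.
\]
Conversely, let $\alpha_l=n^{-1/2}$ and $\beta_l=2p/(l+2p)$. Suppose $\|x_0-\mu\|\le1$, and suppose $|y_0(i)-a_i^T\mu|\le1$ and $\operatorname{Var}(a_i^TX)\le1$ for honest $i$. Then $\bE f(x_n)\le C\sqrt p\,n^{-(1/2-\rho)}$.

\item Let $S/T\le B\le T/C$. Suppose $x_0=\mu$ and $X\equiv\mu$, but each honest client's samples and initial value $y_0(i)$ equal $a_i^T\mu+b(i)$, where $|b(i)|\le B$. Then the worst-case value of $\bE f(x_n)$ is $B\,(T/B)^\rho$, up to a factor $(\ln(T/B))^C$.
\end{enumerate}
\end{corollary}

In the second setting, \eqref{e:avg} bounds the error of the average by $4B/(1-2\rho)$. For the iterates themselves, no bound that holds at all large times can depend on $B$ and $\rho$ alone, even if the algorithm starts at the true mean.

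\subsection{Motivation for a Multiscale Attack}

A small example shows how $f$ can increase. Let $\mu=0$ and $m=1$, and let the rows of $A$ be
\[
(1,2),\quad(1,2),\quad(1,-2),\quad(1,-2),\quad(0,5).
\]
We ignore the normalization of the rows, which only rescales time and $f$. This matrix is robust. Indeed, each of the first four rows has a twin, and the remaining three rows span $\bR^2$. Also, the first four rows together contribute at least $8|x(2)|$ to $\|Ax\|_1$, while the fifth contributes $5|x(2)|$.

Now let the fifth client be adversarial. For small $t$, the curve $t\mapsto(1-4t/5,\ t)$ solves \eqref{e:DI}, and along it $f=4/5+9t/25$. The honest clients remove error from the first coordinate, but the adversary creates more of it in the second, steeper one.

In the plane, Statement~\ref{s:dim} limits this effect to a constant factor. Our attack repeats it through $d$ directions of geometrically increasing steepness, in stages of geometrically decreasing length that end at the horizon.

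\section{Proof of Theorem~\ref{t:main}}

We outline the argument before giving the details. By translation, we take $\mu=0$. Then $f$ is a norm and $f(x)\le\|x\|$.

\subsection{Informal Outline}

\begin{enumerate}
\item Upper bounds: If $\tau$ counts down the remaining time, then $V(\tau,x)$ grows at a relative rate of at most $\theta/\tau$. This gives the dimension-free bounds. The bound in terms of $d$ holds because each large increase of $f$ needs a new linearly independent direction (Sections~\ref{ss:DI} and \ref{ss:up}).

\item Lower bounds: We prescribe the inner products between the velocities and the vertices of a polygonal path, so that the DI can follow the path while $f$ grows like the $\gamma$-th power of the steepness. The resulting Gram matrix is positive definite for $\gamma$ just below $2\rho$ (Section~\ref{ss:matrix}). The adversaries then steer the iterates along this path. They re-aim at the start of every stage, so that sampling errors do not accumulate (Section~\ref{ss:steer}).
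\end{enumerate}

\subsection{Analysis of the DI in \eqref{e:DI}}\label{ss:DI}

The next lemma applies to $g=-\dot x$ in \eqref{e:DI}, with $y=0$. It also applies to the negative of the mean update direction in \eqref{e:alg}.

\begin{lemma}\label{l:drift}
Let $x\in\bR^d$, $y\in\bR^p$, and $e=\frac1p\sum_{i\in M^c}|y(i)|$. Let $g=\frac1p\sum_is_ia_i$, where $s\in[-1,1]^p$ and $s_i(a_i^Tx-y(i))=|a_i^Tx-y(i)|$ for $i\in M^c$. Then:
\begin{enumerate}
\item $|g^Tz|\le f(z)$ for all $z$, and $g^Tx\ge(1-2\rho)f(x)-2e$.
\item If $z$ attains the minimum in $V(\tau,x)$, then $g^T(z-x)\le\theta V(\tau,x)-\frac{\|x-z\|^2}{2\tau}+2e$.
\item $f(x)-\tau/2\le V(\tau,x)\le\min\{2f(x),\,\|x\|^2/(2\tau)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $|g^Tz|$ is immediate. For honest $i$, we have $s_ia_i^Tx\ge|a_i^Tx|-2|y(i)|$. For $i\in M$, we have $s_ia_i^Tx\ge-|a_i^Tx|$. Summing and using \eqref{e:share} gives the first statement.

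For the second, optimality of $z$ shows that $(x-z)/(2(1-\rho)\tau)\in\partial f(z)$. Hence $f(x)\ge f(z)+\|x-z\|^2/(2(1-\rho)\tau)$. Since $(1-2\rho)/(1-\rho)=1-\theta$, the first statement yields
\[
g^T(z-x)\le f(z)-(1-2\rho)f(x)+2e\le2\rho f(z)-(1-\theta)\frac{\|x-z\|^2}{2\tau}+2e.
\]
This is the claim, because $2\rho=2(1-\rho)\theta$.

For the third, the lower bound follows from $2(1-\rho)f(z)\ge f(x)-\|x-z\|$. The upper bounds follow by taking $z=x$ and $z=0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Statement~\ref{s:lyap}]
The Moreau envelope $V$ is continuously differentiable, with $\nabla_xV=(x-z)/\tau$ and $\partial_\tau V=-\|x-z\|^2/(2\tau^2)$, where $z$ is the minimizer. If $\dot\tau=-1$ and $x(\cdot)$ solves \eqref{e:DI}, Lemma~\ref{l:drift} thus gives $\frac{d}{dt}V\le\theta V/\tau$ almost everywhere. So $\tau^\theta V$ is nonincreasing, and
\[
\tau^\theta V(\tau,x(t))\le(\tau+t)^\theta V(\tau+t,x(0))\le W(x(0))\qquad\text{for all }\tau>0.
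\]
Hence $W$ is nonincreasing. In the third statement of Lemma~\ref{l:drift}, take $\tau=f(x)$ in the lower bound, and take a weighted geometric mean of the two upper bounds. This gives
\[
\tfrac12f(x)^{1+\theta}\le W(x)\le2f(x)^{1-\theta}\|x\|^{2\theta}.
\]
Now \eqref{e:holder} follows from $\theta/(1+\theta)=\rho$.
\end{proof}

\begin{proof}[Proof of the upper bound in Statement~\ref{s:dim}]
Let $Q=(5/(1-2\rho))^2$ and $f_0=f(x(0))$. By \eqref{e:holder}, we may assume $f_0>0$. Suppose $f(x(t))>Q^df_0$. For $0\le k\le d$, let $t_k$ be the last time before $t$ at which $f(x(\cdot))=Q^kf_0$. Then $t_0<\dots<t_d<t$, and $f(x(\cdot))\ge Q^kf_0$ on $[t_k,t]$. Put
\[
\pi_k=(t-t_k)Q^kf_0,\qquad\Gamma_{kj}=\frac{(x(t_k)-x(t))^Tx(t_j)}{\pi_k},\qquad0\le j,k\le d.
\]
The matrix $\Gamma$ has order $d+1$ and rank at most $d$.

Write $g=-\dot x$, so that $x(t_k)-x(t)=\int_{t_k}^tg$. Lemma~\ref{l:drift} gives $|\Gamma_{kj}|\le Q^{j-k}$. It also gives
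\[
\pi_k\Gamma_{kk}=\int_{t_k}^tg^Tx+\tfrac12\|x(t)-x(t_k)\|^2\ge(1-2\rho)\pi_k.
\]
Next, the derivative of $\|x(\cdot)-x(t_k)\|^2$ is $2g^T(x(t_k)-x)\le2Q^kf_0$. So this function is at most $2\pi_k$ on $[t_k,t]$. By Cauchy--Schwarz, $|\Gamma_{kj}-\Gamma_{kk}|\le2$ for $j>k$, and hence $|\Gamma_{kj}|\le3$.

Consider the similar matrix $(Q^{(k-j)/2}\Gamma_{kj})$. In each row, the absolute values of its off-diagonal entries sum to at most $4/(\sqrt Q-1)<1-2\rho$. It is therefore strictly diagonally dominant and so invertible, a contradiction.
\end{proof}

\subsection{Upper Bound for $(x_n)$}\label{ss:up}

We use Chebyshev's sum inequality: if $(b_l)$ is nonincreasing and $(b_l')$ is nondecreasing, then
\begin{equation}\label{e:cheb}
\sum_{l<n}\alpha_lb_lb_l'\le\frac1T\Big(\sum_{l<n}\alpha_lb_l\Big)\Big(\sum_{l<n}\alpha_lb_l'\Big).
\end{equation}
Taking $b_l=\alpha_l$ and $b'$ to be the indicator of a tail gives
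\begin{equation}\label{e:tail}
\sum_{l\le r<n}\alpha_r^2\le\frac ST\sum_{l\le r<n}\alpha_r\qquad\text{for every }l.
\end{equation}

\begin{proof}[Proof of Statement~\ref{s:up}]
Let $s=U^{1-\rho}T^{2\rho-1}$. If $U>T^2$, then $f(x_n)\le\|x_0\|+T\le2\sqrt U\le2s$. So assume $U\le T^2$, in which case $S/T\le U/T\le s\le T$. Put $s_l=s+\sum_{l\le r<n}\alpha_r$.

Let $z$ attain $V_l:=V(s_l,x_l)$, and use the same $z$ to bound $V_{l+1}$. Let $-\alpha_lg$ be the conditional mean of $x_{l+1}-x_l$ given the past, and let $e_l=\frac1p\sum_{i\in M^c}|y_l(i)|$. By Lemma~\ref{l:drift} and the identity $1-\alpha_l/s_l=s_{l+1}/s_l$,
\begin{align}
\bE[V_{l+1}\mid\text{past}]&\le2(1-\rho)f(z)+\frac{\|x_l-z\|^2+2\alpha_lg^T(z-x_l)+\alpha_l^2}{2s_{l+1}}\notag\\
&\le\Big(1+\frac{\theta\alpha_l}{s_{l+1}}\Big)V_l+\frac{2\alpha_le_l+\alpha_l^2/2}{s_{l+1}}.\label{e:rec}
\end{align}

By \eqref{e:tail}, $\alpha_l^2\le s\,s_l\le s_{l+1}(\alpha_l+s_{l+1})$. Thus $\alpha_l\le2s_{l+1}$ and $s_l\le3s_{l+1}$. Then \eqref{e:cheb} gives
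\[
\sum_{l<n}\frac{\alpha_l^2}{s_{l+1}^2}\le\frac{3S}T\sum_{l<n}\Big(\frac1{s_{l+1}}-\frac1{s_l}\Big)\le3.
\]
Since $1+\theta r\le(1+r)^\theta e^{r^2/2}$ for $r\ge0$, it follows that $\prod_{l\le r<n}(1+\theta\alpha_r/s_{r+1})\le e^{3/2}(s_l/s)^\theta$. Unrolling \eqref{e:rec}, we get
\[
\bE V_n\le e^{3/2}s^{-\theta}\Big[\tfrac12s_0^{\theta-1}\|x_0\|^2+\sum_{l<n}\alpha_l\big(2\bar e_l+\alpha_l/2\big)s_{l+1}^{\theta-1}\Big].
\]
By \eqref{e:cheb}, the last sum is at most $\frac{2U}T\cdot3\sum_l\alpha_ls_l^{\theta-1}\le\frac{6U}{\theta T}s_0^\theta$. As $T\le s_0\le2T$, we conclude that $\bE V_n\le C(U/T)(T/s)^\theta=Cs$. Finally, $f(x_n)\le V_n+s/2$ by Lemma~\ref{l:drift}.
\end{proof}

Lemma~\ref{l:drift} also gives $\bE\|x_{l+1}\|^2\le\bE\|x_l\|^2-2(1-2\rho)\alpha_l\bE f(x_l)+4\alpha_l\bar e_l+\alpha_l^2$. Summing this and using the convexity of $f$ proves \eqref{e:avg}.

\subsection{A Hard Observation Matrix}\label{ss:matrix}

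Fix $d\ge2$ and $0<\eps\le\rho/7$. From now on, $a\lesssim b$ means $a\le(d/\eps)^{C'}b$ for an absolute constant $C'$. We drop the requirement $\|a_i\|\le1$ for the moment, and restore it later by scaling.

Let $\gamma=2\rho-7\eps\in(0,1)$ and, for $j\ge1$, define
\[
\sigma_j=e^{j\eps^2},\qquad F_j=\sigma_j^\gamma,\qquad D_j=F_j/\sigma_j,\qquad\tau_j=D_j/\sigma_j.
\]
These will be the steepness, the objective value, the distance travelled, and the time spent at scale $j$. The first two increase with $j$ and the last two decrease. In each sequence, consecutive terms differ by a factor of at most $2$.

Given a basis $w_1,\dots,w_d$ of $\bR^d$, let $c_1,\dots,c_d$ be the vectors with $c_j^Tw_j=F_j$ and $c_j^Tw_k=0$ for $k\ne j$. We use two systems of coordinates:
\[
v_j(x)=c_j^Tx,\qquad u_j(x)=w_j^Tx/F_j,\qquad\text{so that}\quad x=\sum_ju_j(x)\,c_j.
\]
Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}\{c_j:j>k\}$. Then $u_j(\Pi_kx)=0$ for $j\le k$, and $v_j(\Pi_kx)=v_j(x)$ for $j>k$.

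\begin{lemma}\label{l:geo}
Let $\vartheta=2\rho-5\eps$. There is a basis $w_1,\dots,w_d$ with the following properties.
\begin{enumerate}
\item For $2\le k\le d$, the number $u_j(w_{k-1}-w_k)/\tau_k$ lies in $[1-\vartheta,1]$ if $j\le k$, and in $[-1,1]$ if $j>k$.
\item $\|w_1\|\lesssim1$, and $\|c_j\|\lesssim\sigma_j$ for all $j$.
\item For all $x$ and $k$,
\begin{align}
|u_j(x)|&\le|u_k(x)|+d\|x\|/\sigma_k\qquad(j>k),\label{e:u}\\
\sum_{j>k}|v_j(x)|&\ge\sigma_k\|\Pi_kx\|/d.\label{e:v}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\phi=e^{\gamma\eps^2}=F_{j+1}/F_j$. For integers $r\ge0$, let $\psi(r)=1-\vartheta e^{-\eps r}$ and
\[
H(r)=e^{-\eps^2r}\big[\psi(r+1)/\phi-\psi(r)\big]=\eta_1e^{-(\eps+\eps^2)r}-\eta_2e^{-\eps^2r},
\]
where $\eta_1=\vartheta(1-e^{-\eps}/\phi)$ and $\eta_2=1-1/\phi$. Note that $\eta_1\ge\eps(\vartheta-\eps/2)$, $\eta_2\le\gamma\eps^2$, and $H(0)\le1$.

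We first show that the Toeplitz matrix $(H(|j-k|))$ is positive definite. Its symbol is $\eta_1\mathcal P_{\eps+\eps^2}-\eta_2\mathcal P_{\eps^2}$, where
\[
\mathcal P_s(\omega)=\sum_{r\in\mathbb Z}e^{-s|r|}\cos(r\omega)=\frac{\sinh s}{\cosh s-\cos\omega}\ge\tanh(s/2).
\]
The ratio $\mathcal P_{\eps^2}/\mathcal P_{\eps+\eps^2}$ is largest at $\omega=0$. There it equals $\tanh(\frac{\eps+\eps^2}2)/\tanh(\frac{\eps^2}2)$, which is at most $(1+\eps)/\eps$ by concavity of $\tanh$. Since $\vartheta-\gamma=2\eps$, the symbol is at least
\[
\big[\eps(\vartheta-\eps/2)-\eps(\gamma+\eps)\big]\tanh(\eps/2)\ge\eps^3/8.
\]
So there are vectors $\zeta_2,\dots,\zeta_d\in\bR^d$ with $\zeta_j^T\zeta_k=H(|j-k|)$ and $\|\zeta_k\|\le1$. Let $\zeta_1$ be a unit vector orthogonal to them. The Gram matrix of $\zeta_1,\dots,\zeta_d$ has all eigenvalues at least $\eps^3/8$, and therefore
\begin{equation}\label{e:frame}
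\|x\|\lesssim\max_k|\zeta_k^Tx|\qquad\text{for all }x.
\end{equation}
Define $w_1$ by $\zeta_1^Tw_1=1$ and $\sigma_k\zeta_k^Tw_1=\psi(k-1)F_1$ for $k\ge2$. Then set $w_k=w_{k-1}-D_k\zeta_k$ for $k\ge2$. These vectors form a basis, since their span contains $\zeta_2,\dots,\zeta_d$ and $w_1$.

The number in the first statement equals $\sigma_k\zeta_k^Tw_j/F_j$. For $2\le j\le k$, the definition of $H$ gives
\[
\sigma_k\zeta_k^T(w_{j-1}-w_j)=\sigma_kD_jH(k-j)=\psi(k-j+1)F_{j-1}-\psi(k-j)F_j.
\]
By induction on $j$, we get $\sigma_k\zeta_k^Tw_j/F_j=\psi(k-j)\in[1-\vartheta,1]$ for all $j\le k$. For $j>k$, let $\chi=\phi e^{-2\eps^2}\le1/\phi$. Then
\[
\sigma_k\zeta_k^Tw_j=F_k\Big[1-\vartheta-\sum_{r=1}^{j-k}\chi^r\big(\eta_1e^{-\eps r}-\eta_2\big)\Big].
\]
The bracket is at least $1-\vartheta-\eta_1/(1-e^{-\eps}/\phi)=1-2\vartheta\ge-1$. It is at most $1+(j-k)\eta_2\le\phi^{j-k}=F_j/F_k$. This proves the first statement.

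For the second, \eqref{e:frame} gives $\|w_1\|\lesssim1$. For $k\ge2$, the number $\zeta_k^Tc_j=c_j^T(w_{k-1}-w_k)/D_k$ vanishes unless $k\in\{j,j+1\}$, and its absolute value is at most $2\sigma_j$. By \eqref{e:frame}, the component $c_j'$ of $c_j$ orthogonal to $\zeta_1$ satisfies $\|c_j'\|\lesssim\sigma_j$. The remaining component has size $|\zeta_1^Tc_j|=|c_j^Tw_1-c_j'^Tw_1|\lesssim\sigma_j$.

For the third, note that $F_ju_j(x)=F_ku_k(x)+(w_j-w_k)^Tx$ and that $\|w_j-w_k\|\le dD_k$ for $j>k$. Dividing by $F_j\ge F_k$ gives \eqref{e:u}. Applying \eqref{e:u} to $\Pi_kx$, we get
\[
\|\Pi_kx\|^2=\sum_{j>k}u_j(\Pi_kx)\,v_j(x)\le\frac{d\|\Pi_kx\|}{\sigma_k}\sum_{j>k}|v_j(x)|,
\]
which is \eqref{e:v}.
\end{proof}

\noindent\textbf{The matrix}: Let $\rho'=\rho-\eps$, $J=\lceil d/\eps\rceil$, $p=d(J+1)$, and $m=d$. For each $j$, the matrix $A$ has one adversarial row $\rho'p\,c_j$ and $J$ honest rows equal to $(1-\rho')(p/J)\,c_j$. Then
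\[
f(x)=\sum_j|v_j(x)|,\qquad p\le(d/\eps)^2,\qquad L:=\max_i\|a_i\|\lesssim\sigma_d.
\]
Any $d$ rows hold at most a fraction $\rho'+d/J\le\rho$ of the weight of each group $j$. So \eqref{e:share} holds for every $K$.

\medskip\noindent\textbf{The path}: Define waypoints $z_1,\dots,z_d$ and, for $k\ge2$, durations $\Delta_k$ and vectors $g_k$ by
\[
z_k=\sum_{j<k}w_j+(d-k+1)w_k,\qquad\Delta_k=\frac{(d-k+1)\tau_k}{1-2\eps},\qquad g_k=\frac{z_{k-1}-z_k}{\Delta_k}=(1-2\eps)\frac{w_{k-1}-w_k}{\tau_k}.
\]
Note that $\tau_k\le\Delta_k\le2d\tau_k$ and
\begin{equation}\label{e:z}
v_j(z_k)\ge F_j\quad(j\le k),\qquad v_j(z_k)=0\quad(j>k).
\end{equation}

If the $j$-th adversary uses the constant sign value $\lambda_j\in[-1,1]$, then \eqref{e:DI} becomes the subgradient flow
\begin{equation}\label{e:flow}
\dot x\in-\partial\Phi_\lambda(x),\qquad\Phi_\lambda(x)=\sum_j\big[(1-\rho')|v_j(x)|+\rho'\lambda_jv_j(x)\big].
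\end{equation}
We use two standard facts about the subgradient flow of a finite convex function \cite{Brezis}. It has a unique solution from each initial point, and the distance between any two solutions is nonincreasing.

Call a vector $g$ \emph{$k$-feasible} if $|u_j(g-g_k)|\le\eps$ for all $j$.

\begin{lemma}\label{l:control}
If $g$ is $k$-feasible, then $|u_j(g)|\le1-\eps$ for $j>k$, and there is a $\lambda\in[-1,1]^d$ such that
\begin{equation}\label{e:tilt}
\Phi_\lambda(x)-g^Tx=(1-\rho')\Big[\sum_{j\le k}\big(|v_j(x)|-v_j(x)\big)+\sum_{j>k}\big(|v_j(x)|-u_j(g)v_j(x)\big)\Big].
\end{equation}
In particular, $g\in\partial\Phi_\lambda(x)$ whenever $v_j(x)\ge0$ for $j\le k$ and $v_j(x)=0$ for $j>k$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:geo}, $|u_j(g)|\le1-\eps$ for $j>k$, and $u_j(g)\in[1-\vartheta-3\eps,1]=[1-2\rho',1]$ for $j\le k$. Take $\lambda_j=(u_j(g)-1+\rho')/\rho'$ for $j\le k$, and $\lambda_j=u_j(g)$ for $j>k$. Then \eqref{e:tilt} follows from $g^Tx=\sum_ju_j(g)v_j(x)$. Its right side is nonnegative and vanishes at the stated points, so these points minimize $\Phi_\lambda(x)-g^Tx$.
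\end{proof}

\begin{proof}[Proof of the lower bounds in Statements~\ref{s:lyap} and \ref{s:dim}]
By \eqref{e:z} and Lemma~\ref{l:control}, the polygonal path that moves from $z_{k-1}$ to $z_k$ with velocity $-g_k$ solves \eqref{e:DI}. Divide $A$ by $L$, which normalizes the rows and only slows the path down. Then
\[
\frac{f(z_d)}{f(z_1)}\ge\frac{F_d}{dF_1}\ge\frac{\sigma_d^\gamma}{2d},\qquad1\le\frac{\|z_1\|}{f(z_1)}\lesssim\sigma_d.
\]
Keep $\eps$ fixed and let $d\to\infty$, so that $\sigma_d=e^{d\eps^2}$ dominates all powers of $d$. The choice $\eps=\rho/7$ proves the lower bound in Statement~\ref{s:dim}. The display also shows that \eqref{e:holder} fails with any exponent below $\gamma=2\rho-7\eps$ in place of $2\rho$. Since $\eps$ can be arbitrarily small, Statement~\ref{s:lyap} follows.
\end{proof}

\subsection{Steering the Iterates}\label{ss:steer}

We now run \eqref{e:alg} with the unnormalized matrix $A$, with $X\equiv0$, $y_0=0$, and $x_0=z_1$. Let $\Theta_k=\sum_{k<j\le d}\Delta_j$ and $T_*=\Theta_1$. Then $\Theta_k\le2d^2\tau_k$ and $1/2\le T_*\le2d^2$. In this subsection we assume that, for some $N$,
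\begin{equation}\label{e:norm}
T=T_*,\qquad S\le T_*^2/N,\qquad\delta:=\sigma_d/\sqrt N\le(d/\eps)^{-C_0}.
\end{equation}
Here $C_0$ is an absolute constant. We choose it so large that each of the finitely many bounds below of the form ``$\lesssim\delta$'' makes the quantity concerned at most $\eps/10$.

\medskip\noindent\textbf{Stages}: Let $n_k$ be the first index $l$ with $\sum_{l\le r<n}\alpha_r\le\Theta_k$, so that $n_1=0$ and $n_d=n$. For $2\le k\le d$, stage $k$ consists of the steps $n_{k-1}\le l<n_k$. Let $\Delta_k'$ and $S_k$ be the sums of $\alpha_l$ and $\alpha_l^2$ over this stage. We claim that
\begin{equation}\label{e:stage}
|\Delta_k'-\Delta_k|\lesssim\delta\tau_k,\qquad\sqrt{S_k}\lesssim\delta\tau_k,\qquad L\sqrt{S_k}\lesssim\delta D_k.
\end{equation}
To see this, note that $S/T\lesssim\delta^2/\sigma_d^2$ and $\sigma_d^{-2}\le\tau_k\le D_k^2$. For $1<k<d$, the tail sum at $n_k$ differs from $\Theta_k$ by at most $\alpha:=\alpha_{n_k-1}$. By \eqref{e:tail}, $\alpha^2\le(S/T)(\alpha+\Theta_k)$, so $\alpha\lesssim\delta\tau_k$. This proves the first bound, and in particular $\Delta_k'\ge\tau_k/2$. Again by \eqref{e:tail}, $S_k\le(S/T)\Theta_{k-1}\lesssim\delta^2\tau_k/\sigma_d^2$, which proves the other two.

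\medskip\noindent\textbf{The attack}: Write $\xi_k=x_{n_k}$. At the start of stage $k$, the adversaries compute
\begin{equation}\label{e:aim}
\xi^\circ=\xi_{k-1}-\Pi_{k-1}\xi_{k-1},\qquad g=(\xi^\circ-z_k)/\Delta_k'.
\end{equation}
If $g$ is $k$-feasible, they take $\lambda$ from Lemma~\ref{l:control}. Otherwise they take $\lambda=0$.

Whenever the $j$-th adversary is queried during the stage, it tosses a fresh $\pm1$ coin with mean $\lambda_j$. It then reports the value that sets its entry of $y$ to $-\Omega$ times the coin, where $\Omega>L(\|x_0\|+LT)$ is fixed. This is possible because $\beta_l>0$. Since $|a_i^Tx_l|<\Omega$ for all $l\le n$, the sign of $a_i^Tx_l-y_l(i)$ at this client's \emph{next} query equals the coin.

Write the update as $x_{l+1}=x_l-\alpha_lG_l$. Within stage $k$, that is, for $n_{k-1}\le l\le n_k$, define
\[
\bar G_l=\sum_j\big[(1-\rho')\sign(v_j(x_l))+\rho'\lambda_j\big]c_j,\qquad t_l=\sum_{n_{k-1}\le r<l}\alpha_r,\qquad Z_l=\sum_{n_{k-1}\le r<l}\alpha_r(G_r-\bar G_r).
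\]
Note that $\bar G_l\in\partial\Phi_\lambda(x_l)$. Let $\hat x(\cdot)$ solve \eqref{e:flow} with $\hat x(0)=\xi_{k-1}$.

\begin{lemma}\label{l:track}
There is a deterministic $P\lesssim1$ such that, with probability at least $1/2$,
\begin{equation}\label{e:good}
\|x_l-\hat x(t_l)\|\le P\delta D_k\qquad\text{and}\qquad|u_j(Z_l)|\le P\delta\tau_k
\end{equation}
for all stages $k$, all $n_{k-1}\le l\le n_k$, and all $j$.
\end{lemma}

\begin{proof}
Fix $k$ and condition on the history at the start of the stage. At each adversary's first query in the stage, the server uses an outdated sign. Define $\tilde G_l$ by replacing this sign with an auxiliary independent coin of mean $\lambda_j$, and put $\tilde G_l=G_l$ at all other steps. The two differ at no more than $d$ steps, whose stepsizes sum to at most $\sqrt{dS_k}$.

Let $\mathcal F_l$ be generated by the clients queried, and the actual and auxiliary signs used, before step $l$. A coin that is stored but not yet used has had no influence on these. Hence $\bE[\tilde G_l\mid\mathcal F_l]=\bar G_l$.

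Let $q_l=x_l-\hat x(t_l)$. The vectors $G_l,\tilde G_l,\bar G_l$, and $\dot{\hat x}$ all have norm at most $L$. Monotonicity of $\partial\Phi_\lambda$ gives $(x_l-\hat x(t))^T(\bar G_l+\dot{\hat x}(t))\ge0$. Thus $q_l^T(\bar G_l+\dot{\hat x}(t))\ge-2L^2\alpha_l$ for almost all $t\in[t_l,t_{l+1}]$. It follows that
\[
\|q_{l+1}\|^2\le\|q_l\|^2-2\alpha_lq_l^T(\tilde G_l-\bar G_l)-2\alpha_lq_l^T(G_l-\tilde G_l)+8L^2\alpha_l^2.
\]
Put $\nu^2=\bE\max_l\|q_l\|^2$ and sum this inequality. We bound the martingale term by Doob's $L^2$ inequality, and the next term by using the $d$ exceptional steps. This gives
\[
\nu^2\le8L\sqrt{S_k}\,\nu+4L\sqrt{dS_k}\,\nu+8L^2S_k,\qquad\text{and so}\qquad\nu\le13L\sqrt{dS_k}.
\]
Similarly, the $u_j$-coordinates of $G_l,\tilde G_l,\bar G_l$ are at most $p$ in absolute value. So Doob's inequality gives $\bE\max_l|u_j(Z_l)|\le6p\sqrt{dS_k}$.

The claim now follows from \eqref{e:stage}, Markov's inequality, and a union bound over fewer than $d^2$ maxima.
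\end{proof}

\begin{proposition}\label{p:steer}
On the event in Lemma~\ref{l:track}, $f(x_n)\ge F_d/2$.
\end{proposition}

\begin{proof}
We show by induction on $k$ that
\begin{equation}\label{e:ind}
\|\Pi_k\xi_k\|\le P\delta D_k,\qquad\|\xi_k-z_k\|\le3P\delta D_k,\qquad\max_j|u_j(\xi_k-z_k)|\le7dP\delta\tau_k.
\end{equation}
The constants here do not depend on $k$, so neither do the implicit constants below. For $k=1$, the claim holds because $\xi_1=z_1$ and $\Pi_1z_1=0$. Assume it for $k-1$, and let $\xi^\circ$ and $g$ be as in \eqref{e:aim}.

\smallskip\noindent\emph{Step 1: $g$ is $k$-feasible.} Applying \eqref{e:u} with index $k-1$ gives $|u_j(\Pi_{k-1}\xi_{k-1})|\le dP\delta\tau_{k-1}$ for all $j$. With the induction hypothesis, this yields
\[
\max_j|u_j(\xi^\circ-z_{k-1})|\lesssim\delta\tau_k,\qquad\|\xi^\circ-z_{k-1}\|\lesssim\delta D_k.
\]
Now $g=(\Delta_kg_k+\xi^\circ-z_{k-1})/\Delta_k'$ and $|u_j(g_k)|\le1$. So \eqref{e:stage} shows that $|u_j(g-g_k)|\lesssim\delta$ for all $j$, as required.

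\smallskip\noindent\emph{Step 2: the iterates follow a segment.} Let $\tilde z(t)=\xi^\circ-tg$ for $0\le t\le\Delta_k'$. This segment joins $\xi^\circ$ to $z_k$. For $j\le k$ we have $\sigma_jD_k\le F_j$, so Lemma~\ref{l:geo} shows that
\begin{equation}\label{e:small}
\|x\|\lesssim\delta D_k\quad\text{implies}\quad|v_j(x)|\lesssim\delta F_j\qquad(j\le k).
\end{equation}
Also, $v_j(\xi^\circ)=0$ for $j\ge k$. Together with \eqref{e:z}, these facts give
\[
v_j(\tilde z(t))\ge F_j/2\quad(j<k),\qquad v_k(\tilde z(t))\ge F_k\,t/\Delta_k',\qquad v_j(\tilde z(t))=0\quad(j>k).
\]
By Lemma~\ref{l:control}, $\tilde z$ solves \eqref{e:flow}. As $\hat x$ does too, \eqref{e:good} gives
\begin{equation}\label{e:close}
\|\hat x(t)-\tilde z(t)\|\le\|\Pi_{k-1}\xi_{k-1}\|\le2P\delta D_k,\qquad\|x_l-\tilde z(t_l)\|\le3P\delta D_k.
\end{equation}
Taking $l=n_k$ proves the second bound in \eqref{e:ind}. Moreover, \eqref{e:small} and \eqref{e:close} show that $v_j(x_l)>0$ for $j<k$ throughout the stage. They also show that $v_j(\hat x(t))>0$ for $j\le k$ and $t\ge\Delta_k'/2$.

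\smallskip\noindent\emph{Step 3: the inherited error in the steeper directions disappears.} Since $\Pi_k\tilde z\equiv0$, we have $\Pi_kg=0$ and $\|\Pi_k\hat x(t)\|\le2P\delta D_k$. For $t\ge\Delta_k'/2$, the first sum in \eqref{e:tilt} vanishes near $\hat x(t)$. So, for almost all such $t$,
\[
\dot{\hat x}=-g-(1-\rho')\sum_{j>k}\big(h_j-u_j(g)\big)c_j,\qquad\text{where }h_jv_j(\hat x)=|v_j(\hat x)|.
\]
Using $|u_j(g)|\le1-\eps$ and then \eqref{e:v}, we get
\[
\frac12\frac{d}{dt}\|\Pi_k\hat x\|^2\le-\frac\eps2\sum_{j>k}|v_j(\hat x)|\le-\frac{\eps\sigma_k}{2d}\|\Pi_k\hat x\|.
\]
Hence $\Pi_k\hat x$ reaches $0$ within a further time $4dP\delta\tau_k/\eps<\Delta_k'/2$, and stays there. So $\Pi_k\hat x(\Delta_k')=0$, and the first bound in \eqref{e:ind} follows from \eqref{e:good}.

\smallskip\noindent\emph{Step 4: the inherited error in the earlier directions is cancelled.} Let $j<k$. Since $v_j(x_l)>0$, we have $u_j(\bar G_l)=1-\rho'+\rho'\lambda_j=u_j(g)$ throughout the stage. Also, $u_j(\xi_{k-1})=u_j(\xi^\circ)$. Therefore
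\[
u_j(\xi_k)=u_j(\xi^\circ-\Delta_k'g-Z_{n_k})=u_j(z_k)-u_j(Z_{n_k}),
\]
and so $|u_j(\xi_k-z_k)|\le P\delta\tau_k$. For $j\ge k$, applying \eqref{e:u} with index $k-1$ gives
\[
|u_j(\xi_k-z_k)|\le P\delta\tau_k+3dP\delta D_k/\sigma_{k-1}\le7dP\delta\tau_k.
\]
This completes the induction.

Finally, \eqref{e:z}, \eqref{e:ind}, and \eqref{e:small} with $k=d$ give $f(x_n)\ge v_d(\xi_d)\ge F_d/2$.
\end{proof}

\subsection{Rest of the Proof}

It remains to choose the parameters and undo the normalization. The algorithm has the following scaling symmetry. Multiply $A$ by $\kappa>0$, the stepsizes $\alpha_l$ by $\kappa'>0$, the point $x_0$ by $\kappa\kappa'$, and $y_0$ and all reports by $\kappa^2\kappa'$. Then each $x_l$ is multiplied by $\kappa\kappa'$, and each $f(x_l)$ by $\kappa^2\kappa'$.

\begin{proof}[Proof of Statement~\ref{s:low}]
Let $\eps=1/\ln N$, and let $d$ be the largest integer with $e^{d\eps^2}\le\sqrt N(\ln N)^{-4C_0}$. For $N\ge C$, we have $\eps\le\rho/7$ and $2\le d\le(\ln N)^3$. Thus $d/\eps\le(\ln N)^4$ and $p\le(\ln N)^8$. Since $S\le T^2/N$, the rescaled stepsizes $\alpha_lT_*/T$ satisfy \eqref{e:norm}. For these stepsizes, Proposition~\ref{p:steer} gives, with probability at least $1/2$,
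\[
f(x_n)\ge\tfrac12\sigma_d^{2\rho-7\eps}\ge\tfrac12e^{-7/2}\sigma_d^{2\rho}\ge N^\rho(\ln N)^{-C}.
\]
In that run, $\|x_0\|\lesssim1$, $\|Ax_0\|_\infty\le pdF_1\lesssim1$, and $L\lesssim\sqrt N$.

Now apply the symmetry with $\kappa'=T/T_*$ and $\kappa=N^{-1/2}(\ln N)^{-C_1}$, where $C_1$ is a large absolute constant. This restores the given stepsizes and yields
\[
\|a_i\|\le1,\qquad\|x_0\|\le T/\sqrt N=\sqrt U,\qquad\|Ax_0\|_\infty\le T/N=U/T.
\]
The final error becomes at least $TN^{\rho-1}(\ln N)^{-C}$, and $TN^{\rho-1}=U^{1-\rho}T^{2\rho-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
For the lower bound in the first part, let $U=1+S$, so that $T^2\le nU$. If $T^2/U\ge C$, take the instance from Statement~\ref{s:low} and apply the symmetry with $\kappa=U^{-1/2}$ and $\kappa'=1$. Then $\|x_0\|\le1$. With probability at least $1/2$, the error is at least $(\ln n)^{-C}$ times
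\[
U^{-\rho}T^{-(1-2\rho)}\ge U^{-1/2}n^{-(1/2-\rho)}.
\]
If $T^2/U<C$, take $d=1$, $m=0$, $x_0=1$, and two rows equal to $1/(2+2T)$. Then $x_n\ge1/2$, so $f(x_n)\ge1/(4+4T)\ge U^{-1/2}/C$.

For the converse, let $m_l=\bE|y_l(i)-a_i^T\mu|^2$ for an honest $i$. Then $m_{l+1}\le(1-\beta_l/p)m_l+\beta_l^2/p$, and induction gives $m_l\le4p/(l+2p)$. So Statement~\ref{s:up} applies with $\bar e_l=2\sqrt{p/(l+1)}$, $T=\sqrt n$, and $U=2+4\sqrt p$.

In the second part, the upper bound is Statement~\ref{s:up} with $\bar e_l=B$ and $U=2BT$. Its proof uses nothing about the honest samples beyond $(\bar e_l)$. For the lower bound, take the run from Statement~\ref{s:low} with $U=BT$, in which every honest sample is $0$. Declare the true mean to be $x_0$, and let $b=-Ax_0$, so that $\|b\|_\infty\le B$. The run is unchanged. With probability at least $1/2$,
\[
\tfrac1p\|A(x_n-x_0)\|_1\ge B\,(T/B)^\rho(\ln(T/B))^{-C}-B.
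\]
For $T/B\ge C$, the first term is at least twice the second.
\end{proof}

\section{Discussions and Future Directions}

We have shown that the share $\rho$, which decides whether the algorithm of \cite{GRT} converges, also fixes the worst-case exponent of its last iterate. We close with the scope of this result and some open questions.

\medskip\noindent\textbf{Conditioning and averaging:} Our hard matrix depends on the horizon, so the lower bounds limit guarantees that are uniform over robust matrices. They do not describe the eventual rate for one fixed matrix. The hard matrices are also ill-conditioned, and for the DI this is unavoidable. Since $\|x(t)-\mu\|$ does not increase, $f$ can grow by at most the ratio of its largest to its smallest value on a sphere around $\mu$. Condition \eqref{e:share} is invariant under invertible changes of the variable $x$, so it does not control this ratio. By \eqref{e:avg}, reporting the average removes the loss for every robust matrix.

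\medskip\noindent\textbf{Restricted matrices:} Our construction uses $d$ adversaries, whose rows are heavier than the honest rows parallel to them. We do not know the sharp exponent for a single adversary, or for matrices whose rows all have the same norm. Statement~\ref{s:up} shows that the loss in these cases cannot be larger.

\medskip\noindent\textbf{Larger stepsizes:} The lower bound in Corollary~\ref{c:main} gives the exponent $1/2-\rho$ whenever $S=n^{o(1)}$. This covers the stepsizes assumed in \cite{GRT}, as well as the choices $n^{-1/2}$ and $(l+1)^{-1/2}$ in \cite{Roy}. Whether non-monotone stepsizes, or stepsizes with polynomially large $S$, can do better when $\|x_0-\mu\|\le1$ remains open. So does the removal of the logarithmic gap between Statements~\ref{s:up} and \ref{s:low}.

\end{document}
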